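# Tikhonov's stability estimate characterizes joint Kullback–Leibler regularization among Csiszár divergences

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A positive linear inverse problem $Ax=y$ can be regularized by minimizing $D(y,Ax)+\alpha D(x,x^*)$, with one Csiszár divergence $D$ as both residual and regularizer. This paper determines which $D$ reproduce, in the Hellinger metric, the Lipschitz constant $1/(2\sqrt\alpha)$ of Tikhonov regularization. Fix any positive, mass-preserving, compact operator of infinite rank, and any positive prior $x^*$ with $Ax^*>0$. The estimate holds for all small $\alpha$ and all non-negative data at finite divergence from $Ax^*$ if and only if $D$ is a multiple of the Kullback–Leibler functional. No smoothness of $D$ is assumed. For the symmetric Kullback–Leibler functional, all other power divergences, the Jensen–Shannon divergence and total variation, there is no finite global Lipschitz constant when $\alpha$ is small. For two different divergences, the best constant valid for all such operators is found exactly.

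KEY WORDS: ill-posed problems; regularization; Kullback–Leibler distance; Csiszár divergence; Hellinger metric; Lipschitz stability

## 1. INTRODUCTION

We study ill-posed equations

$$Ax=y \tag{1}$$

in which the linear operator $A$ maps densities to densities. For an equation in Hilbert spaces, the classical remedy is to minimize $\|Ax-y\|^2+\alpha\|x-x^*\|^2$, where $x^*$ is a prior estimate. The minimizers $x,\tilde x$ for data $y,\tilde y$ then satisfy

$$\|x-\tilde x\|\le\frac1{2\sqrt\alpha}\,\|y-\tilde y\| \tag{2}$$

with equality attained when $\alpha$ is a squared singular value of $A$ [1]. This estimate controls the propagation of noise for every operator and prior, and it needs no source condition.

For positive problems, Resmerita and Anderssen [2] replaced both squared norms by the Kullback–Leibler (KL) functional

$$d(v,u)=\int\Big[v\ln\frac vu-v+u\Big] \tag{3}$$

and analysed the minimization of

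$$d(y,Ax)+\alpha\,d(x,x^*) \tag{4}$$

They presented $d$ as a natural functional to use in both roles, and the symmetric functional $J(v,u)=d(v,u)+d(u,v)$ as an alternative. Both are Csiszár divergences $D_\varphi(v,u)=\int u\,\varphi(v/u)$ [3, 4], and every such divergence gives a joint method of the same form. The question addressed here is whether stability distinguishes (4) from all these competitors.

Consider, slightly more generally, the functional

$$\mathscr F_y(x)=D_\varphi(y,Ax)+\alpha\,D_\psi(x,x^*) \tag{5}$$

Let $L(\alpha)$ be the Lipschitz constant of the map from data to minimizers in the Hellinger metric $H(v,u)=\|\sqrt v-\sqrt u\|_2$, and put

$$K=\limsup_{\alpha\to0}\,4\alpha L(\alpha)^2 \tag{6}$$

For quadratic regularization with a compact operator of infinite rank, the corresponding number equals $1$.

Let $A$ be positive, mass-preserving, compact and of infinite rank, and let $x^*$ and $Ax^*$ be positive. The data range over the non-negative functions at finite divergence from $Ax^*$, and their total mass is not prescribed. The following results are proved.

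(i) **A single ill-posed problem identifies the KL-functional.** For each such $A$ and $x^*$, and $\varphi=\psi$, one has $K\ge1$. Equality holds if and only if $D_\varphi$ is a multiple of $d$. In that case, the Hellinger version of (2) holds for every $\alpha>0$.

(ii) **The best operator-independent constant is explicit.** For twice continuously differentiable $\varphi$ and $\psi$,

$$\max_{A,\,x^*}K=\frac{\sup_{r>0}r\varphi''(r)}{\inf_{u>0}u\psi''(u)}\in(0,\infty] \tag{7}$$

One operator and prior attain the maximum for all pairs. The formula extends to non-smooth $\varphi$ and $\psi$.

(iii) **The usual alternatives are not globally Lipschitz.** For each such $A$ and $x^*$, one has $L(\alpha)=\infty$ for all small $\alpha$ if the arguments of either term in (4) are interchanged. The same holds if $d$ is replaced in both terms by $J$, by another power divergence (including $H^2$ itself), by the Jensen–Shannon divergence or by total variation. Using $J$ only as the regularizer gives $K=1$.

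Section 2 relates these results to earlier work. Section 3 fixes the setting and gives a way of generating exact minimizers. The upper bound is proved in Section 4, and the lower bounds, which are the main part of the work, in Section 5. Section 6 contains the characterization and the examples.

## 2. CSISZÁR DIVERGENCES IN REGULARIZATION

### 2.1. Motivation: the Hellinger metric

The Hellinger metric is the distance associated with the Fisher information, whose invariance under sufficient statistics is classical [5]. Its use does not favour $d$. Every Csiszár divergence with positive, finite curvature at $1$ is asymptotic to a multiple of $H^2$ when the ratio of its arguments tends uniformly to $1$. All lower bounds for a fixed operator are obtained below from such pairs, so they hold for any of these divergences as the error measure (Section 6.2).

### 2.2. Earlier stability estimates

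In [2], the stability of (4) is established qualitatively, by a compactness argument, for data bounded above and away from zero. For a quadratic residual and a convex regularizer, counterparts of (2) in Bregman distances are well known; see [6] and [7, Section 3.1], and [8] for the entropy regularizer. Error estimates for the KL residual under source conditions are given in [9, 10]. The Lipschitz and Hölder estimates of [11] concern $\ell^p$ regularizers and require the gradient of the residual to be uniformly Lipschitz in the data, which excludes $d$. Other orders of the arguments in (4) were studied, in finite dimensions, in [12, 13].

The upper bound in Section 4 follows the standard technique of adding two optimality conditions, as in [6, 7, 9]. The converse question, of which divergences admit such a bound, appears not to have been considered.

### 2.3. Earlier characterizations of the KL-functional

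The KL-functional has been characterized by consistency axioms for inference [14, 15], and as the only Csiszár divergence on probability vectors that is also a Bregman distance [15–17]. Recently, it was shown in [18] to be the only $C^2$ Csiszár divergence for which projection agrees with moment matching. Those results assume exact structural identities. The hypothesis here is an inequality for the propagation of errors in one problem, and the conclusion depends on that problem being ill posed.

### 2.4. Origin of the tools

The function $\Lambda$ below is, up to a shift of its argument, the residual adjustment function of Lindsay [19]. Rapid oscillation between two values is a standard device in the theory of weak convergence [20]. The use of the Borsuk–Ulam theorem is borrowed from the theory of $n$-widths [21].

## 3. NOTATIONS, ASSUMPTIONS AND PRELIMINARY RESULTS

**3.1.** A *generator* is a convex function $\varphi:(0,\infty)\to[0,\infty)$ whose only zero is $1$. The integrand $u\varphi(v/u)$ of $D_\varphi$ is extended by lower semicontinuity when $u$ or $v$ vanishes. The generators of $d$, $J$ and $H^2$ are $r\ln r-r+1$, $(r-1)\ln r$ and $(\sqrt r-1)^2$. The elementary inequalities

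$$H^2\le d\le J,\qquad 4H^2\le J \tag{8}$$

will be used.

For the generator $\varphi$ of the residual, define

$$\Lambda(r)=\{r\eta-\varphi(r):\eta\in\partial\varphi(r)\}$$

The subgradient inequality for $\varphi$ gives, for $y,z>0$ and $\lambda\in\Lambda(y/z)$,

$$\tilde z\,\varphi(y/\tilde z)\ge z\,\varphi(y/z)-\lambda(\tilde z-z),\qquad\tilde z\ge0 \tag{9}$$

The set $\Lambda(r)$ is the closed interval between the one-sided limits of the non-decreasing function $r\varphi'_+(r)-\varphi(r)$, whose derivative is $r\varphi''(r)$ almost everywhere. One has $0\in\Lambda(1)$, and $\Lambda(r)$ consists of negative numbers for $r<1$ and of positive numbers for $r>1$. Hence the interior $I$ of the range of $\Lambda$ is an open interval containing $0$. The function

$$\tau(\lambda)=\min\{r:\lambda\in\Lambda(r)\},\qquad\lambda\in I$$

is positive and non-decreasing, so it has a finite derivative almost everywhere. Put

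$$M=\sup\Big\{\frac{\tilde\lambda-\lambda}{\tilde r-r}:\ r<\tilde r,\ \lambda\in\Lambda(r),\ \tilde\lambda\in\Lambda(\tilde r)\Big\}\in(0,\infty]$$

If $\varphi\in C^2$, then $M=\sup r\varphi''(r)$.

For the generator $\psi$ of the regularizer, call $u_0$ *regular* if $\psi'(u_0)$ exists and $(\xi-\psi'(u_0))/(u-u_0)$ has a finite limit $\psi''(u_0)$ as $u\to u_0$ with $\xi\in\partial\psi(u)$. Almost every point is regular. Put

$$\kappa(u)=u\psi''(u),\qquad m=\inf\{\kappa(u):u\text{ regular}\}\in[0,\infty)$$

The increment of a monotone function dominates the integral of its derivative, so

$$\tilde\xi-\xi\ge m\ln(\tilde u/u)\qquad\text{for }u<\tilde u,\ \xi\in\partial\psi(u),\ \tilde\xi\in\partial\psi(\tilde u) \tag{10}$$

If $\psi$ is strictly convex, the range $P$ of $\partial\psi$ is an open interval containing $0$. The inverse $U:P\to(0,\infty)$ of $\partial\psi$ is then continuous and non-decreasing.

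**3.2.** Let $\Omega$ and $\Sigma$ be bounded subsets of Euclidean spaces, of positive Lebesgue measure. Two assumptions are in force throughout.

(A1) The linear operator $A:L^1(\Omega)\to L^1(\Sigma)$ preserves non-negativity, and $\int_\Sigma Ax=\int_\Omega x$ for all $x$.

(A2) The prior $x^*\in L^1(\Omega)$ and its image $y^*=Ax^*$ are positive almost everywhere.

Define $\mathrm d\mu=x^*\,\mathrm dt$, $\mathrm d\nu=y^*\,\mathrm ds$ and

$$Tu=\frac{A(x^*u)}{y^*}$$

The operator $T$ is a contraction from $L^q(\mu)$ to $L^q(\nu)$ for $q=1,\infty$, and hence for $q=2$. Its adjoint $T^*$ agrees with $A^*$ on $L^\infty(\Sigma)$. Both $T$ and $T^*$ are positive and preserve constants, so they preserve upper and lower bounds of functions. In Sections 5 and 6, ill-posedness is assumed in the following form.

(A3) The operator $T:L^2(\mu)\to L^2(\nu)$ is compact and has infinite rank.

Its positive singular values are denoted by $\sigma_1\ge\sigma_2\ge\dots$, and they tend to $0$. Unlabelled norms are those of $L^2(\mu)$ and $L^2(\nu)$.

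*Remarks*

If $A$ is compact and has infinite rank, then (A3) holds for every prior satisfying (A2). Indeed, $T$ is then compact between the $L^1$ spaces and bounded between the $L^\infty$ spaces, so it is compact between the $L^2$ spaces by Krasnosel'skii's interpolation theorem [22].

Assumption (A3) also covers the normalized Radon transform on a disc with a constant prior, by its singular value decomposition [23, Chapter IV].

**3.3.** Data $y$ are *admissible* if $0\le y\in L^1(\Sigma)$ and $D_\varphi(y,y^*)<\infty$. A *minimizer for* $y$ is a minimizer of (5) over the non-negative elements of $L^1(\Omega)$. The number $L(\alpha)$ is the least constant such that

$$H(x,\tilde x)\le L(\alpha)\,H(y,\tilde y) \tag{11}$$

whenever $x,\tilde x$ are minimizers for admissible data $y,\tilde y$. If there is no such constant, $L(\alpha)=\infty$. The constant $K$ is defined by (6). These definitions do not presuppose existence or uniqueness of minimizers.

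**3.4.** Exact minimizers can be produced by choosing a dual variable first and the data last.

*Lemma*

Let $u$ on $\Omega$ and $r$ on $\Sigma$ be measurable, bounded and bounded away from zero. Suppose that $g\in L^\infty(\Sigma)$ satisfies

$$g\in\Lambda(r),\qquad\alpha^{-1}T^*g\in\partial\psi(u)\qquad\text{a.e.}$$

Then $y=y^*\,r\,Tu$ is admissible and $x=x^*u$ is a minimizer for $y$.

*Proof*

The ratio $y/y^*$ is bounded and bounded away from zero, so $y$ is admissible. Since $y/Ax=r$, inequality (9) and the subgradient inequality for $\psi$ give, for every $\tilde x\ge0$,

$$\mathscr F_y(\tilde x)-\mathscr F_y(x)\ge-\int_\Sigma g\,A(\tilde x-x)+\int_\Omega(A^*g)(\tilde x-x)=0\qquad\square$$

## 4. EXISTENCE, UNIQUENESS AND STABILITY OF APPROXIMANTS

In this section, it is assumed that $M<\infty$ and $m>0$.

**4.1.** The finiteness of $M$ makes $\Lambda$ single-valued, $\varphi$ continuously differentiable, and $|\Lambda(r)|\le M|r-1|$. The function $\Lambda$ extends continuously to $0$. Integrating $(\varphi(r)/r)'=\Lambda(r)/r^2$ shows that $\varphi(0+)=-\Lambda(0)$. Consequently, for all $y\ge0$ and $z>0$,

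$$\frac{\partial}{\partial z}\big[z\varphi(y/z)\big]=-\Lambda(y/z)\in[-My/z,\ M] \tag{12}$$

*Proposition*

For every $\alpha>0$ and admissible $y$, a minimizer exists. There is a constant $c\in(0,1)$, independent of $y$, such that every minimizer satisfies $x\ge cx^*$.

*Proof*

The functional $\mathscr F_y$ is convex and finite at $x^*$. It is lower semicontinuous in $L^1$ by Fatou's lemma, and hence weakly lower semicontinuous. By (10), $D_\psi(x,x^*)\ge m\,d(x,x^*)$. The sublevel sets of $d(\cdot,x^*)$ are weakly compact in $L^1$ [2, Lemma 3.4(iv)], so a minimizer $x$ exists.

Choose $c\in(0,1)$ with $M+\alpha m\ln c<0$, and put $\hat x=\max(x,cx^*)$. By (12) and (A1), passing from $x$ to $\hat x$ increases the residual by at most $M\|\hat x-x\|_1$. By (10), the subgradients of $\psi$ at $c$ are at most $m\ln c$. Therefore

$$\mathscr F_y(\hat x)-\mathscr F_y(x)\le(M+\alpha m\ln c)\,\|\hat x-x\|_1$$

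which forces $\hat x=x$. □

**4.2.** The stability estimate can now be derived.

*Proposition*

Minimizers $x,\tilde x$ for admissible data $y,\tilde y$ satisfy

$$4H(x,\tilde x)^2\le J(x,\tilde x)\le\frac{M}{m\alpha}\,H(y,\tilde y)^2 \tag{13}$$

In particular, minimizers are unique and $4\alpha L(\alpha)^2\le M/m$ for every $\alpha>0$.

*Proof*

Write $z=Ax$ and $\tilde z=A\tilde x$. Both are at least $cy^*$. Integrating (12) from $y^*$ down to $cy^*$, and then up to $\tilde z$, gives

$$\tilde z\varphi(y/\tilde z)\le y^*\varphi(y/y^*)+My\ln(1/c)+M\tilde z$$

Hence $\mathscr F_y(\tilde x)<\infty$.

Consider the difference quotients of the two integrands of $\mathscr F_y$ along $x+\theta(\tilde x-x)$. By convexity, they decrease as $\theta\downarrow0$ and are bounded above by their integrable values at $\theta=1$. Minimality and monotone convergence yield

$$0\le-\int_\Sigma\Lambda(y/z)(\tilde z-z)+\alpha\int_\Omega\xi\,(\tilde x-x)$$

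where $\xi\in\partial\psi(x/x^*)$ is the appropriate one-sided derivative. Neither term is $+\infty$, so both are finite. Add the same inequality with the two problems interchanged, and apply (10). This gives

$$\alpha m\,J(x,\tilde x)\le\int_\Sigma\big[\Lambda(\tilde y/\tilde z)-\Lambda(y/z)\big](\tilde z-z) \tag{14}$$

At each point, the bracket equals $\tilde y/\tilde z-y/z$ times a number in $[0,M]$. By the inequality between the arithmetic and geometric means,

$$\Big(\frac{\tilde y}{\tilde z}-\frac yz\Big)(\tilde z-z)=y+\tilde y-y\frac{\tilde z}z-\tilde y\frac z{\tilde z}\le\big(\sqrt y-\sqrt{\tilde y}\big)^2$$

Thus the right-hand side of (14) is at most $MH(y,\tilde y)^2$. The first inequality in (13) is part of (8). □

*Remark*

Mass preservation was used only to choose $c$, so (13) holds for every positive bounded $A$ satisfying (A2). For (4), one has $M=m=1$, and (8) gives $\alpha\,d(\tilde x,x)\le d(\tilde y,y)$. This is a quantitative form of the stability result in [2, Section 5.1].

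## 5. LOWER BOUNDS FOR THE STABILITY CONSTANT

From now on, (A3) is assumed and $\varphi,\psi$ are arbitrary generators.

**5.1.** The main construction lets the dual variable oscillate between two levels. Compactness averages the oscillation out of the minimizer, while the sensitivity of the minimizer still depends on the curvature of $\varphi$ at both levels.

*Lemma*

Let $\psi$ be strictly convex, $u_0$ a regular point, $\xi_0=\psi'(u_0)$ and $\alpha>0$. Let $\lambda_1,\lambda_2\in I\cap\alpha P$ be points, possibly equal, at which $\tau$ is differentiable. Suppose that $p_1,p_2>0$ satisfy

$$p_1+p_2=1,\qquad p_1\lambda_1+p_2\lambda_2=\alpha\xi_0$$

Put $r_i=\tau(\lambda_i)$, take $k_i>0$ with $k_i\tau'(\lambda_i)\le1$, and define

$$E_0=p_1r_1+p_2r_2,\qquad E_2=p_1r_1k_1^2+p_2r_2k_2^2$$

Then, for every $n$,

$$\frac1{L(\alpha)}\le\sigma_n\sqrt{E_0}+\frac{\alpha\,\kappa(u_0)}{\sigma_n\sqrt{E_2}} \tag{15}$$

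*Proof*

By continuity of (15) in $k_i$, one may assume that $k_i\tau'(\lambda_i)<1$. Fix $n$, a number $\kappa_0>\kappa(u_0)$ and a number $\sigma\in(0,\sigma_n)$.

*Step 1: choice of the perturbation.* Approximate the first $n$ left singular vectors of $T$ by bounded functions. This gives an $n$-dimensional space $W\subset L^\infty(\Sigma)$ on which $\|T^*h\|\ge\sigma\|h\|$. Its unit sphere $S$, taken in $L^2(\nu)$, is bounded in $L^\infty$. For small $\varepsilon>0$ and $h\in S$, put

$$u^\pm=U\big(\xi_0\pm\varepsilon\alpha^{-1}T^*h\big),\qquad b=u^+-u^-$$

The map $h\mapsto b$ is continuous and odd. Let $v_1,\dots,v_{n-1}$ be the first right singular vectors of $T$. By the Borsuk–Ulam theorem, the continuous odd map

$$h\mapsto(\langle b,v_j\rangle)_{j<n}$$

from $S$ to $\mathbb R^{n-1}$ has a zero. Fix such a zero $h$, which may depend on $\varepsilon$. Then

$$\|Tb\|\le\sigma_n\|b\| \tag{16}$$

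Since $U$ is continuous and $\psi''(u_0)<\kappa_0/u_0$, one has $|U(\xi_0+\eta)-u_0|\ge u_0|\eta|/\kappa_0$ for all small $\eta$. As $U$ is monotone, it follows for small $\varepsilon$ that $|b|\ge2\varepsilon u_0|T^*h|/(\alpha\kappa_0)$ pointwise. Hence

$$\|b\|\ge\frac{2\varepsilon u_0\sigma}{\alpha\kappa_0} \tag{17}$$

*Step 2: oscillating data.* Let $\Sigma_{N,1}$ be the set of $s\in\Sigma$ for which the fractional part of $Ns_1$ is less than $p_1$, where $s_1$ is the first coordinate of $s$. Let $\Sigma_{N,2}$ be its complement in $\Sigma$. As $N\to\infty$, the indicator of $\Sigma_{N,i}$ tends weakly-$*$ to $p_i$.

Put $c_i=r_ik_i^2/E_2$, so that $p_1c_1+p_2c_2=1$, and define

$$g_N^\pm=\lambda_i\pm\varepsilon c_ih\qquad\text{on }\Sigma_{N,i}$$

For small $\varepsilon$, the values of $g_N^\pm$ lie in a compact subinterval of $I\cap\alpha P$ that does not depend on $N$ or $\varepsilon$. So do those of $T^*g_N^\pm$. The functions

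$$u_N^\pm=U(\alpha^{-1}T^*g_N^\pm)$$

are therefore uniformly bounded and bounded away from zero. By Lemma 3.4, $x_N^\pm=x^*u_N^\pm$ are minimizers for the admissible data

$$y_N^\pm=y^*\,\tau(g_N^\pm)\,Tu_N^\pm$$

Keep $\varepsilon$ fixed and let $N\to\infty$. Then $g_N^\pm$ tends weakly in $L^2(\nu)$ to $\alpha\xi_0\pm\varepsilon h$. Since $T^*$ is compact, $\alpha^{-1}T^*g_N^\pm$ tends in norm to $\xi_0\pm\varepsilon\alpha^{-1}T^*h$. By continuity of $U$ and dominated convergence, $u_N^\pm\to u^\pm$ in $L^2(\mu)$.

On $\Sigma_{N,i}$, the function $\tau(g_N^\pm)$ equals $r_i^\pm:=\tau(\lambda_i\pm\varepsilon c_ih)$, which does not depend on $N$. Consequently,

$$H(x_N^+,x_N^-)\to X_\varepsilon:=\big\|\sqrt{u^+}-\sqrt{u^-}\big\|$$

$$H(y_N^+,y_N^-)\to Y_\varepsilon:=\Big(\sum_{i=1}^2p_i\Big\|\sqrt{r_i^+Tu^+}-\sqrt{r_i^-Tu^-}\Big\|^2\Big)^{1/2}$$

If $L(\alpha)$ is finite, (11) gives $X_\varepsilon\le L(\alpha)Y_\varepsilon$. If it is infinite, there is nothing to prove.

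*Step 3: small perturbations.* As $\varepsilon\to0$, the functions $u^\pm$ and $Tu^\pm$ tend uniformly to $u_0$, and $r_i^\pm$ tends uniformly to $r_i$. Thus

$$X_\varepsilon=\frac{1+o(1)}{2\sqrt{u_0}}\,\|b\|$$

Since $\tau'(\lambda_i)<1/k_i$, one has $|r_i^+-r_i^-|\le2\varepsilon c_i|h|/k_i$ for small $\varepsilon$. Combining this with

$$r_i^+Tu^+-r_i^-Tu^-=r_i^+\,Tb+(r_i^+-r_i^-)\,Tu^-$$

gives, with a uniform $o(1)$,

$$\Big|\sqrt{r_i^+Tu^+}-\sqrt{r_i^-Tu^-}\Big|\le\frac{1+o(1)}{2\sqrt{u_0}}\Big(\sqrt{r_i}\,|Tb|+\frac{2\varepsilon u_0c_i}{k_i\sqrt{r_i}}\,|h|\Big)$$

Now $\|h\|=1$ and $\sum_ip_ic_i^2/(k_i^2r_i)=1/E_2$. Minkowski's inequality, followed by (16) and (17), yields

$$Y_\varepsilon\le\frac{1+o(1)}{2\sqrt{u_0}}\Big(\sqrt{E_0}\,\|Tb\|+\frac{2\varepsilon u_0}{\sqrt{E_2}}\Big)\le(1+o(1))\,X_\varepsilon\Big(\sigma_n\sqrt{E_0}+\frac{\alpha\kappa_0}{\sigma\sqrt{E_2}}\Big)$$

By (17), $X_\varepsilon>0$. Letting $\varepsilon\to0$, then $\sigma\to\sigma_n$ and $\kappa_0\to\kappa(u_0)$, proves (15). □

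**5.2.** Two classes of regularizers can be excluded at once.

*Proposition*

(i) If $\psi$ is not strictly convex, then $L(\alpha)=\infty$ for all small $\alpha$.

(ii) If $\psi$ is strictly convex and $P\ne\mathbb R$, then $K=\infty$. If, moreover, $\varphi\in C^2$ and $\varphi''>0$, then $L(\alpha)=\infty$ for all small $\alpha$.

*Proof*

(i) Let $\psi$ be affine, with slope $\xi_0$, near a point $u_0$. For small $\alpha$, one has $\alpha\xi_0\in I$. Take the constants $g=\alpha\xi_0$ and $r=\tau(\alpha\xi_0)$. For bounded $v\neq0$ and small $\varepsilon$, Lemma 3.4 applies to $u=u_0\pm\varepsilon v$. Letting $\varepsilon\to0$ in (11) gives

$$1/L(\alpha)\le\sqrt r\,\|Tv\|/\|v\|$$

The infimum of the right-hand side over bounded $v$ is zero, by (A3).

(ii) Let $\xi_\infty$ be a finite endpoint of $P$; it is not zero. The integral of $\psi''(u)=\kappa(u)/u$ converges at the corresponding end of $(0,\infty)$. Hence there are regular points $u_j$, tending to that end, with $\kappa(u_j)\to0$ and $\psi'(u_j)\to\xi_\infty$.

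Let $\lambda\in I$ have the sign of $\xi_\infty$ and be a point of differentiability of $\tau$. For large $j$, apply Lemma 5.1 with $u_0=u_j$, with $\lambda_1=\lambda_2=\lambda$, with fixed $k_1=k_2$, and with $\alpha_j=\lambda/\psi'(u_j)$. It gives

$$\limsup_{j\to\infty}1/L(\alpha_j)\le\sigma_n\sqrt{\tau(\lambda)}\qquad\text{for every }n$$

Thus $L(\alpha_j)\to\infty$, while $\alpha_j\to\lambda/\xi_\infty>0$. Since $|\lambda|$ can be arbitrarily small, $K=\infty$.

Under the additional hypothesis, $\tau$ is continuously differentiable on $I$. Fix $\alpha$ with $\alpha\xi_\infty\in I$, and take $\lambda_1=\lambda_2=\alpha\psi'(u_j)$ instead. Both $\tau$ and $\tau'$ converge along these points, so $k_1=k_2$ can again be kept fixed. The same argument gives $L(\alpha)=\infty$. □

**5.3.** For the remaining regularizers, the two terms in (15) can be balanced.

*Proposition*

Suppose that $K<\infty$. Let $\lambda_1<0<\lambda_2$ be points of $I$ at which $\tau$ is differentiable. Put $r_i=\tau(\lambda_i)$, and let $p_1,p_2>0$ be determined by $p_1+p_2=1$ and $p_1\lambda_1+p_2\lambda_2=0$. Then $m>0$, $\tau'(\lambda_i)>0$, and

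$$K\ge\frac1m\left(\frac{p_1r_1\,\tau'(\lambda_1)^{-2}+p_2r_2\,\tau'(\lambda_2)^{-2}}{p_1r_1+p_2r_2}\right)^{1/2} \tag{18}$$

*Proof*

By Proposition 5.2, $\psi$ is strictly convex and $P=\mathbb R$. Fix a regular point $u_0$, a number $\kappa_0>\kappa(u_0)$, and numbers $k_i>0$ with $k_i\tau'(\lambda_i)\le1$. Form $E_0$ and $E_2$ with the weights $p_i$, and set

$$\alpha_n=\sigma_n^2\sqrt{E_0E_2}\,/\,\kappa_0$$

Then $\alpha_n\to0$. For large $n$, the number $\alpha_n\psi'(u_0)$ is a convex combination of $\lambda_1$ and $\lambda_2$, with positive weights that tend to $p_1,p_2$. Lemma 5.1, applied with these weights, gives

$$1/L(\alpha_n)\le(2+o(1))\,\sigma_n\sqrt{E_0}$$

Therefore $K\ge\sqrt{E_2/E_0}\,/\,\kappa_0$. Here $\kappa_0$ can be taken arbitrarily close to $m$, and $k_i$ can be increased to $1/\tau'(\lambda_i)\in(0,\infty]$. Since $K$ is finite, all the assertions follow. □

**5.4.** The constant in Proposition 4.2 is exact. In the next statement, $M/m=\infty$ if $M=\infty$ or $m=0$.

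*Proposition*

There is a compact integral operator on $L^1(0,1)$, with kernel between $\frac12$ and $\frac32$, which satisfies (A1)–(A3) with $x^*=1$ and has $K=M/m$ for every pair of generators. In particular, (7) holds.

*Proof*

Let $w_j$, $j\ge1$, be the Rademacher functions, and let $B_j=(2^{-j},2^{-j+1})$. Let $e_j$ equal $1$ on one half of $B_j$, $-1$ on the other half, and $0$ elsewhere. Take the kernel

$$a(s,t)=1+\tfrac12\sum_{j\ge1}e_j(s)\,w_j(t)$$

Its integral in either variable is $1$, so (A1) and (A2) hold and $T=A$. The terms with $j>N$ define an operator of norm at most $2^{-N}$ on $L^1$, so $A$ is compact. Moreover,

$$Aw_j=\tfrac12e_j,\qquad A^*e_j=2^{-j-1}w_j,\qquad A^*\mathbf 1_{B_j}=2^{-j}$$

In particular, $A$ has infinite rank. By Propositions 4.2 and 5.2(i), it remains to prove $K\ge M/m$ for strictly convex $\psi$.

Take $r_-<r_+$ and $\lambda_\pm\in\Lambda(r_\pm)$ with $\lambda_-<\lambda_+$. Take also $u_-<u_+$ and $\xi_\pm\in\partial\psi(u_\pm)$. A bar will denote the mean of such a pair, and $\Delta$ its difference. Define $\alpha_j$ and $\omega_j$ by

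$$\alpha_j=2^{-j-1}\frac{\Delta\lambda}{\Delta\xi},\qquad2^{-j}\bar\lambda+(1-2^{-j})\,\omega_j=\alpha_j\bar\xi$$

Both tend to zero, so $\omega_j\in I$ for large $j$. On $B_j$, put

$$g^\pm=\bar\lambda\pm\tfrac12\Delta\lambda\,e_j,\qquad r^\pm=\bar r\pm\tfrac12\Delta r\,e_j$$

Outside $B_j$, put $g^\pm=\omega_j$ and $r^\pm=\tau(\omega_j)$. Then $A^*g^\pm=\alpha_j(\bar\xi\pm\frac12\Delta\xi\,w_j)$. By Lemma 3.4, the functions $x^\pm=\bar u\pm\frac12\Delta u\,w_j$ are minimizers, with $\alpha=\alpha_j$, for

$$y^\pm=r^\pm\big(\bar u\pm\tfrac14\Delta u\,e_j\big)$$

These data agree outside $B_j$. With $q_\pm=\bar u\pm\frac14\Delta u$, one finds

$$H(x^+,x^-)^2=(\sqrt{u_+}-\sqrt{u_-})^2,\qquad H(y^+,y^-)^2=2^{-j}(\sqrt{r_+q_+}-\sqrt{r_-q_-})^2$$

Letting $j\to\infty$ gives

$$K\ge2\,\frac{\Delta\lambda}{\Delta\xi}\,\frac{(\sqrt{u_+}-\sqrt{u_-})^2}{(\sqrt{r_+q_+}-\sqrt{r_-q_-})^2} \tag{19}$$

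Let $0<M'<M$, and choose an interval $[r_-,r_+]$ with $\Delta\lambda\ge M'\Delta r$. Bisect it repeatedly, always keeping a half with this property. The intervals shrink to some $r_0>0$. Put $\varepsilon=\Delta r/r_0$ and $u_\pm=u_0(1\pm\varepsilon)$, where $u_0$ is regular. As $\varepsilon\to0$,

$$\Delta\lambda\ge M'r_0\varepsilon,\qquad\Delta\xi=(2\kappa(u_0)+o(1))\,\varepsilon$$

$$(\sqrt{u_+}-\sqrt{u_-})^2\sim u_0\varepsilon^2,\qquad(\sqrt{r_+q_+}-\sqrt{r_-q_-})^2\sim r_0u_0\varepsilon^2$$

Hence (19) gives $K\ge M'/\kappa(u_0)$, understood as $\infty$ if $\kappa(u_0)=0$. The supremum over $M'$ and $u_0$ is $M/m$. □

## 6. CHARACTERIZATION OF THE KL-FUNCTIONAL

**6.1.** The main result concerns methods that use the same divergence in both terms.

*Theorem*

Let $A$ and $x^*$ be any fixed operator and prior satisfying (A1)–(A3), and let $\varphi=\psi$ be any generator. Then $K\ge1$, and the following statements are equivalent:

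(i) $D_\varphi$ is a positive multiple of the KL-functional $d$.

(ii) For every $\alpha>0$, minimizers $x,\tilde x$ for admissible data $y,\tilde y$ satisfy

$$H(x,\tilde x)\le\frac1{2\sqrt\alpha}\,H(y,\tilde y)$$

(iii) $K=1$.

*Proof*

Suppose that $K<\infty$. By Propositions 5.2 and 5.3, $\varphi$ is strictly convex and $m>0$. Since $\varphi=\psi$, the monotone function $r\varphi'_+(r)-\varphi(r)$ has derivative at least $m$ almost everywhere. Therefore $\tau$ is Lipschitz with constant $1/m$, and $1/\tau'(\lambda)\ge m$ at each point of differentiability.

The square root in (18) is a quadratic mean, with positive weights, of two such numbers $1/\tau'(\lambda_i)$. It is thus at least $m$, which proves $K\ge1$.

Suppose that (iii) holds. Then this mean equals $m$ for every pair $\lambda_1<0<\lambda_2$ of points of differentiability. Hence $\tau'=1/m$ almost everywhere on $I$. As $\tau$ is Lipschitz and $\tau(0)=1$, it follows that

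$$\tau(\lambda)=1+\lambda/m,\qquad\lambda\in I$$

Strict convexity makes $\Lambda$ strictly increasing. Every $\lambda\in\Lambda(r)$ therefore lies in $I$ and satisfies $\tau(\lambda)=r$. Thus $\Lambda(r)=\{m(r-1)\}$ for all $r>0$. In particular, $\varphi$ is differentiable and

$$\Big(\frac{\varphi(r)}r\Big)'=\frac{m(r-1)}{r^2}$$

Integrating from $1$ gives $\varphi(r)=m(r\ln r-r+1)$, which is (i).

If (i) holds, then $M=m$, and Proposition 4.2 gives (ii). Finally, (ii) implies $K\le1$, and hence (iii). □

*Remark*

Assumption (A3) cannot be dropped. If $A$ is the identity and $D_\varphi=D_\psi=H^2$, the minimizer is given by

$$\sqrt x=\frac{\sqrt y+\alpha\sqrt{x^*}}{1+\alpha}$$

Then $L(\alpha)=1/(1+\alpha)\le1/(2\sqrt\alpha)$, so (ii) holds. Under (A3), the same method has $L(\alpha)=\infty$ for all small $\alpha$, as shown in Section 6.3.

**6.2.** The characterization does not depend on measuring errors by $H$.

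*Corollary*

In the setting of Theorem 6.1, let $\rho$ be a generator with $\rho(r)/(r-1)^2\to c\in(0,\infty)$ as $r\to1$. Suppose that, for all small $\alpha$, minimizers for admissible data satisfy

$$4\alpha\,D_\rho(x,\tilde x)\le D_\rho(y,\tilde y)$$

Then $D_\varphi$ is a multiple of $d$. Conversely, method (4) satisfies this inequality for $D_\rho=H^2$ and for $D_\rho=J$.

*Proof*

In Lemma 5.1, the ratios $x_N^+/x_N^-$ and $y_N^+/y_N^-$ tend to $1$ as $\varepsilon\to0$, uniformly in space and in $N$. Indeed, $|g_N^+-g_N^-|=O(\varepsilon)$, the function $U$ is uniformly continuous on compact intervals, and $\tau$ is continuous at $\lambda_1$ and $\lambda_2$. The pairs used in Proposition 5.2(i) have the same property.

For such pairs, $D_\rho=(4c+o(1))H^2$. All the lower bounds in Sections 5.1–5.3 therefore remain valid when $H^2$ is replaced by $D_\rho$ in the definition of $L(\alpha)^2$. The proof that $K\le1$ implies (i) in Theorem 6.1 uses only these bounds. The converse follows from (13) and (8). □

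**6.3.** *The symmetric KL-functional and other classical choices.* The power divergence of order $p\in\mathbb R$ has the generator with $\varphi''(r)=r^{p-2}$. Up to constant factors, the orders $p=0,\frac12,1,2$ give the reversed KL-functional, $H^2$, $d$ and Pearson's $\chi^2$.

*Proposition*

Let $A$ and $x^*$ satisfy (A1)–(A3).

(i) If the residual is $d(y,Ax)$, then $K=1/m$ for every regularizer, with $1/0=\infty$. In particular, $K=1$ for the regularizer $J(x,x^*)$.

(ii) If the residual is $J(y,Ax)$ or $d(Ax,y)$, then $L(\alpha)=\infty$ for all small $\alpha$, whatever the regularizer.

(iii) Let the regularizer be a power divergence of order $p\ne1$, the Jensen–Shannon divergence or total variation. If the residual is $d(y,Ax)$, or is the same divergence as the regularizer, then $L(\alpha)=\infty$ for all small $\alpha$.

*Proof*

(i) Here $M=1$ and $\tau(\lambda)=1+\lambda$, so Propositions 4.2 and 5.3 give $K=1/m$. For $J$, one has $\kappa(u)=1+1/u$, and thus $m=1$.

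(ii) In the two cases, $\Lambda(r)=\ln r+r-1$ and $\Lambda(r)=\ln r$, respectively. Thus $I=\mathbb R$ and $\Lambda'(r)\ge1/r$. By Proposition 5.2, one may assume that $\psi$ is strictly convex and $P=\mathbb R$.

Fix $\alpha$, a regular point $u_0$, and $\lambda_2>\alpha\psi'(u_0)$. Apply Lemma 5.1 with $k_i=\Lambda'(r_i)$, and let $r_1\to0$. The weight

$$p_1=\frac{\lambda_2-\alpha\psi'(u_0)}{\lambda_2-\lambda_1}$$

is of exact order $1/\ln(1/r_1)$. Hence $E_2\ge p_1/r_1\to\infty$, whereas $E_0\le r_2$. By (15), $1/L(\alpha)\le\sigma_n\sqrt{r_2}$ for every $n$, so $L(\alpha)=\infty$.

(iii) The generator $|r-1|$ of total variation is not strictly convex, so Proposition 5.2(i) applies. The other generators are $C^2$ with positive second derivative. For the power divergences, $\psi'(u)=(u^{p-1}-1)/(p-1)$ is bounded on one side. The same is true of the Jensen–Shannon derivative $\psi'(u)=\ln(2u/(1+u))$. Proposition 5.2(ii) applies. □

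*Remarks*

Section 5.3 of [2] raises the question of whether $J$ is a more suitable regularizer than $d$. As far as worst-case stability is concerned, parts (i) and (ii) answer it. As the regularizer, $J$ has exactly the same constant $K$ as $d$. As the residual, it destroys the Lipschitz property. Parts (ii) and (iii) also show that, of the four ways of ordering the arguments in (4), only the one chosen in [2] is globally Lipschitz for small $\alpha$.

The constants $L(\alpha)$ and $K$ are suprema over all admissible data. Each data function used in the lower bounds lies between two positive multiples of $Ax^*$, but these multiples vary, and the data are not normalized. The results therefore do not exclude local Lipschitz estimates, or convergence, for the other methods. For a prescribed operator and a general non-KL residual, the exact value of $K$ between the bounds (18) and $M/m$ is not determined here.
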